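# Asymptotically Most Powerful Invariant Multiple Testing for High-Dimensional Linear Hypotheses With Moderate Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $m$ independent Gaussian linear models with a common design and identically distributed random parameters, each carrying a linear hypothesis with $p$ degrees of freedom. When $p$ grows with $m$, the most powerful test for the data-generating distribution can be impossible to learn. We construct one procedure that is nevertheless asymptotically as powerful as every scale- and rotation-invariant procedure run on $m-3\lceil m/\log m\rceil$ hypotheses, including procedures designed for the true distribution. The result is uniform in $p$ and assumes no low-rank, cluster or parametric structure. It requires a non-vanishing fraction of false nulls, a fourth-moment bound, and standardized effects whose norms, apart from a small tail, lie slightly below $\sqrt{2\log M}$, where $M=\max\{m/p,\min(p,m)\}$. The procedure has exactly uniform null p-values and controls the false discovery rate in finite samples. For $m^\gamma\le p\le m^{1-\gamma}$, with $\gamma>0$ fixed, the boundary is sharp. Slightly above it, every procedure is powerless under some distribution for which an invariant procedure has full power. In the same range of $p$, the test that knows the distribution is uniformly attainable only up to $\sqrt{2\log(m/p)}$. No efficient algorithm is claimed.

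Keywords: Empirical Bayes; False discovery rate; Invariance; Phase transition.

## 1. INTRODUCTION

Experiments on thousands of genes often measure each gene across many tissues, time points or perturbations. The hypothesis that a gene does not respond then has many degrees of freedom, and the F-test spreads its power over all of them. Since responding genes tend to share patterns, power can be recovered by learning from the whole experiment where to look.

Signorovitch (2006) developed this idea for the general linear model in fixed dimension. He identified the test $T^*$ with the largest average power and proposed to estimate it through an *empirical alternative hypothesis* (EAH). His Discussion notes that the data may be too sparse for this when the alternative has many dimensions. His Remark E identifies the natural symmetry of the problem as a rotation common to all genes, in place of the separate rotations under which the F-test is uniformly most powerful invariant. These observations suggest the question studied here. When $T^*$ cannot be learned, is there still a single procedure that is most powerful among those invariant under common rotations?

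Later work has made learned tests exactly valid. Li *et al.* (2021) and Marandon *et al.* (2024) control the false discovery rate (FDR) in finite samples, and McCormack and Hoff (2022) obtain exact tests from a Gaussian prior fitted to the other units. In high dimensions, power is known for particular methods. Chakraborty *et al.* (2026) compute it for three methods when $p$ is proportional to $m$ and all effects lie on a line. For spiked matrices of fixed rank, Montanari and Venkataramanan (2021) analyze approximate message passing, and Zhong *et al.* (2022) match that algorithm without knowing the prior. Doss *et al.* (2023) find the optimal rate for estimating a high-dimensional Gaussian mixture with boundedly many components. Our comparison is with all invariant procedures, for effects of any rank and for any growth of $p$.

Let $\mathbf y_i\sim\mathcal N(\mathbf X\beta_i,\sigma_i^2\mathbf I_n)$, $i=1,\dots,m$, be independent given the parameters, with $\mathbf X^t\mathbf X=\mathbf I_d$. We test $H_i:\beta_i\in\mathcal V_0$, where $\mathcal V_0$ has dimension $d_0<d$. Put $p=d-d_0$ and $N=n-d_0$. Choose an orthonormal basis of $(\mathbf X\mathcal V_0)^\perp$ whose first $p$ vectors span $\mathbf X\mathcal V_0^\perp$. In this basis the projection of $\mathbf y_i/\sigma_i$ is

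$$z_i=\eta_i+\xi_i,\qquad \xi_i\sim\mathcal N(0,\mathbf I_N).$$

The standardized effect $\eta_i\in\mathbb R^p$ occupies the first $p$ coordinates, and $H_i$ states that $\eta_i=0$. As in Signorovitch (2006), procedures are required to be invariant under $\mathbf y_i\to c_i\mathbf y_i+\mathbf X\beta_{0i}$ with $\beta_{0i}\in\mathcal V_0$. We take $c_i>0$, so that signs are retained. The data then reduce to $u_i=z_i/\|z_i\|$, whose null distribution $P_0$ is uniform on the sphere.

Validity will be proved for all fixed parameter values. Power is evaluated when the $\eta_i$ are independent draws from an unknown distribution $G$, with a fraction $w=G\{\eta\ne0\}\in(0,1)$ of false nulls. A procedure $\varphi$ for $k$ hypotheses rejects $H_i$ with probability $\varphi_i(u_1,\dots,u_k)$. Its false positive rate and average power (sensitivity) are

$$\alpha_G(\varphi)=\frac1k\sum_{i}E(\varphi_i\mid\eta_i=0),\qquad \pi_G(\varphi)=\frac1k\sum_{i}E(\varphi_i\mid\eta_i\ne0).$$

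For p-values $T$, write $\pi_G(T;\alpha)$ for the average power at threshold $\alpha$. Write $\pi_G^*(\alpha)$ for that of $T^*$, the Neyman–Pearson test based on $u_i$ when $G$ is known. Call $\varphi$ *invariant* if

$$\varphi(Ou_1,\dots,Ou_k)=\varphi(u_1,\dots,u_k)$$

for every orthogonal $O$ acting on the first $p$ coordinates. An invariant procedure may be designed with full knowledge of the shape of $G$. Only the orientation of $G$ must come from the data.

Let $\ell=\log m$, and let $\mathcal P_m(L)$ be the class of distributions satisfying

$$G\{\|\eta\|>L\}\le\ell^{-7},\qquad \int\|\eta\|^4\,dG\le\ell^3. \tag{1}$$

Define

$$M=\max\{m/p,\min(p,m)\},\qquad L_m=\sqrt{2\log M}-4\sqrt{\log\ell},\qquad m^-=m-3\lceil m/\ell\rceil. \tag{2}$$

Since $M\ge\sqrt m$, the radius $L_m$ is at least $(1-o(1))\sqrt{\log m}$ in every dimension. In particular, any fixed distribution whose norm has an exponential moment eventually lies in $\mathcal P_m(L_m)$, however it is embedded isometrically in $\mathbb R^p$.

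Section 3 identifies the best invariant power for each $G$. Section 4 gives the main result. One set of exact p-values, built without knowledge of $G$, comes within $C/(w\sqrt{\log m})$ of every invariant procedure for $m^-$ hypotheses, for all $G\in\mathcal P_m(L_m)$ and all $p$. Section 5 adds FDR control. Section 6 shows that the boundary is sharp when $m^\gamma\le p\le m^{1-\gamma}$, and locates the boundary for attaining $T^*$ in that range. Section 7 closes with some technical remarks, and the longer proofs are in the Appendix.

## 2. EXAMPLES

### 2.1 One direction

Let $G=(1-w)\delta_0+w\delta_{hv}$ for an unknown unit vector $v$, and let $p/m\to c>0$ with $h$ fixed. The power of the F-test tends to its level. With known variances, Chakraborty *et al.* (2026) show that the normalized sample mean has limiting inner product $hw/(h^2w^2+c)^{1/2}$ with $v$. Testing in this direction improves on the F-test but falls short of $T^*$. They note that this estimate need not be optimal. Theorem 1 below covers this $G$, and its procedure is not told that there is only one direction.

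### 2.2 Many clusters

A heuristic count of parameters explains $M$ when $p\le m$. Under Gaussian noise, effects of norm at most $L$ can be imitated by about $K=e^{L^2/2}$ cluster centers. Locating these in $\mathbb R^p$ means learning $Kp$ numbers, so $T^*$ should be within reach when $K\ll m/p$.

An invariant competitor that knows the shape has an easier task. Orienting an $r$-dimensional subspace takes $pr$ numbers, so it can use about $r=\min(p,m/p)$ dimensions. To match it we need the shape only in those dimensions, which takes $Kr$ numbers. This should be possible when $K\ll m/r=M$.

## 3. THE INVARIANT POWER ENVELOPE

Let $g_G$ be the density of $u$ with respect to $P_0$ when $\eta\sim G$, and let $OG$ be the law of $O\eta$. An invariant procedure has the same rates under every $OG$. It may therefore be evaluated under the law $Q_G$ in which $O$ is Haar distributed and, given $O$, the $u_i$ are independent with density $g_{OG}$. The predictive density after $t$ observations is

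$$\bar g_t(u)=\frac{\int g_{OG}(u)\prod_{j\le t}g_{OG}(u_j)\,dO}{\int\prod_{j\le t}g_{OG}(u_j)\,dO}. \tag{3}$$

For $\kappa\ge0$ define, with expectation under $Q_G$,

$$\psi_t(\kappa)=\int(\bar g_t-\kappa)_+\,dP_0,\qquad \Psi_t(\kappa)=E\psi_t(\kappa),\qquad F_t(\alpha)=\inf_{\kappa\ge0}\{\Psi_t(\kappa)+\kappa\alpha\}.$$

**Proposition 1** *Every invariant procedure $\varphi$ for at most $t+1$ hypotheses satisfies*

$$(1-w)\alpha_G(\varphi)+w\pi_G(\varphi)\le F_t\{\alpha_G(\varphi)\}.$$

To see this, suppose there are $k\le t+1$ hypotheses and compute $\bar g_{k-1}$ from the genes other than $i$. Under $Q_G$,

$$E\varphi_i-\kappa E(\varphi_i\mid\eta_i=0)=E\int\varphi_i\,(\bar g_{k-1}-\kappa)\,dP_0(u_i)\le\Psi_{k-1}(\kappa)\le\Psi_t(\kappa).$$

The last step is Jensen's inequality for the martingale $\bar g_t(u)$. Averaging over $i$ and minimizing over $\kappa$ proves the claim. With $t+1$ hypotheses the bound is attained by thresholding $\bar g_t(u_i)$, a rule that depends on the shape of $G$.

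Any density $g$ yields a p-value

$$T[g](u)=P_0\{g>g(u)\}+U\,P_0\{g=g(u)\}, \tag{4}$$

where $U$ is an independent Uniform$[0,1]$ variable. This is exactly uniform when $u\sim P_0$ is independent of $g$. The function $\phi_\alpha(u)=Pr\{T[g](u)\le\alpha\mid u\}$ is the size-$\alpha$ Neyman–Pearson test of $P_0$ against $g$, so

$$\int\phi_\alpha g\,dP_0=\inf_{\kappa\ge0}\Big\{\int(g-\kappa)_+\,dP_0+\kappa\alpha\Big\}. \tag{5}$$

In this notation $T^*=T[g_G]$.

## 4. ATTAINING THE ENVELOPE

Put $\Lambda=\ell^{14}$, $b=\lceil m/\ell\rceil$ and $r_0=\lceil m\Lambda/p\rceil$. Let $r=r_0$ if $r_0\le p/2$, and $r=p$ otherwise. Let $K=\lceil m/(r\Lambda)\rceil$.

Our working prior places $K$ clusters in a random $r$-dimensional subspace. Draw $\mu_1,\dots,\mu_K$ independently from $\mathcal N(0,\mathbf I_r)$, draw a uniformly distributed $p\times r$ matrix $\mathbf V$ with orthonormal columns, and set

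$$\widetilde G=\frac1{K+1}\Big(\delta_0+\sum_{c=1}^K\delta_{\mathbf V\mu_c}\Big). \tag{6}$$

Let $\widehat Q$ be the law of observations that are independent with density $g_{\widetilde G}$ given $\widetilde G$. Let $\hat g_t$ be the predictive density under $\widehat Q$ after $t$ observations. It serves as the empirical alternative, in the following three steps.

i. Split the genes at random into $J=\lceil\ell\rceil$ folds, each of size at most $b$.

ii. Draw $t$ uniformly from $\mathcal W=\{m-2b,\dots,m-b-1\}$.

iii. For each fold, compute $\hat g_t$ from $t$ randomly chosen genes outside it. Give each gene $i$ in the fold the p-value $\widehat T_i=T[\hat g_t](u_i)$, using independent variables $U$ in (4).

**Theorem 1** *There are universal constants $C$ and $m_*$ such that the following hold for all $m\ge m_*$ and all $1\le p\le N$.*

*(a) The p-values $\widehat T_i$ are invariant. For any fixed parameter values, $\widehat T_i\sim\mathrm{Uniform}[0,1]$ whenever $H_i$ is true.*

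*(b) If $G\in\mathcal P_m(L_m)$ and $\varphi$ is any invariant procedure for at most $m^-$ hypotheses, then*

$$\pi_G(\widehat T;\alpha)\ge\pi_G(\varphi)-\frac{C}{w\sqrt{\log m}}\qquad\text{for all }\alpha\ge\alpha_G(\varphi).$$

The competitor may depend on $G$, and it need not be valid under any other distribution. The prior (6) is only a device, and $G$ need not resemble it.

The proof rests on two lemmas. The first says that ignorance of the shape of $G$ costs little, even when its orientation cannot be learned.

**Lemma 1** *If $G\in\mathcal P_m(L_m)$, the Kullback–Leibler divergence between the laws of $u_1,\dots,u_m$ satisfies $KL(Q_G\|\widehat Q)\le Cm/\ell^2$.*

The competitor has another advantage. It may spend more of its false positive rate on data sets that happen to be informative, whereas (4) spends the same amount on each. The second lemma shows that $b$ extra genes remove this advantage. From now on let $s=m^--1$.

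**Lemma 2** *If $\int\|\eta\|^4dG\le\ell^3$ and $t\ge s+b$, then under $Q_G$,*

$$E\sup_{\kappa\ge0}\{\Psi_s(\kappa)-\psi_t(\kappa)\}_+\le Cm^{-1/11}.$$

Together they show that the learned test reaches the envelope for most training sets. Let $\hat\phi_\alpha$ be the test in (5) for $g=\hat g_t$. Its rejection probability, given the training data, is $\rho_\alpha=\int\hat\phi_\alpha\,g_G\,dP_0$.

**Proposition 2** *If $G\in\mathcal P_m(L_m)$ and $t$ is uniform on $\mathcal W$, then $E\{F_s(\alpha)-\rho_\alpha\}_+\le C\ell^{-1/2}$ for every $\alpha\in[0,1]$.*

Theorem 1 follows. Part (a) holds because (6) is rotation invariant and gene $i$ is not used to train its own test. For part (b), take $\alpha=\alpha_G(\varphi)$. Propositions 1 and 2 give

$$(1-w)\alpha+w\pi_G(\widehat T;\alpha)=E\rho_\alpha\ge(1-w)\alpha+w\pi_G(\varphi)-C\ell^{-1/2},$$

and $\pi_G(\widehat T;\alpha)$ is non-decreasing in $\alpha$.

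## 5. FALSE DISCOVERY RATE CONTROL

P-values from different folds are dependent. We allow for this by adding a confidence band, in the manner of Genovese and Wasserman (2004), to the rule of Benjamini and Hochberg (1995). Let $R(\alpha)=\#\{i:\widehat T_i\le\alpha\}$ and $\Delta=\{mJ\log(2Jm)/2\}^{1/2}$. Given $q\in(0,1)$, reject every $H_i$ with $\widehat T_i\le\hat\alpha$, where

$$\hat\alpha=\max\{\alpha\in[0,1]:m\alpha+\Delta\le(q-1/m)R(\alpha)\}. \tag{7}$$

Nothing is rejected if the set is empty.

**Theorem 2** *Let $m\ge m_*$.*

*(a) For any fixed parameter values, rule (7) has FDR at most $q$.*

*(b) Let $0<q'<q$, and let $G\in\mathcal P_m(L_m)$ have $w\ge w_0>0$. Let $\varphi$ be an invariant procedure for at most $m^-$ hypotheses whose marginal FDR under $G$ is at most $(1-w)q'$. Then rule (7) has average power at least $\pi_G(\varphi)-C'(\log m)^{-1/4}$, where $C'$ depends only on $q$, $q'$ and $w_0$.*

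The marginal FDR is the expected number of false rejections divided by the expected number of rejections. The factor $1-w$ is the usual conservatism of the Benjamini–Hochberg rule.

## 6. SHARPNESS OF THE BOUNDARY

In this section $0<\gamma<1/2$ and $w\in(0,1)$ are fixed, $m\to\infty$, and

$$m^\gamma\le p\le m^{1-\gamma}.$$

The radius $L$ depends on $m$, and all distributions have a fraction $w$ of false nulls.

**Theorem 3** *Suppose $L-\sqrt{2\log M}\to\infty$. For any procedures $\varphi^{(m)}$ for $m$ hypotheses, invariant or not, there are $G_m\in\mathcal P_m(L)$ such that*

$$\limsup_{m\to\infty}\{\pi_{G_m}(\varphi^{(m)})-\alpha_{G_m}(\varphi^{(m)})\}\le0, \tag{8}$$

*while some exact invariant p-values for $\lfloor m/2\rfloor$ hypotheses have average power under $G_m$ tending to one at every fixed $\alpha>0$.*

Thus no procedure is even approximately most powerful invariant beyond the boundary. The boundary for $T^*$ can be lower.

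**Theorem 4** *(a) If $L\le\sqrt{2\log(m/p)}-4\sqrt{\log\ell}$, then*

$$\sup_{G\in\mathcal P_m(L)}\ \sup_{0\le\alpha\le1}\{\pi_G^*(\alpha)-\pi_G(\widehat T;\alpha)\}\to0.$$

*(b) If $L-\sqrt{2\log(m/p)}\to\infty$, then for any procedures $\varphi^{(m)}$ there are $G_m\in\mathcal P_m(L)$ for which (8) holds and $\pi^*_{G_m}(\alpha)\to1$ for every fixed $\alpha>0$.*

Table 1 summarizes the three phases.

Table 1: Benchmarks attainable uniformly over $\mathcal P_m(L)$ when $p\asymp m^a$, $0<a<1$, and $L^2=2\theta\log m$.

| Signal strength | Power of $T^*$ | Best invariant power with $m^-$ hypotheses |
|---|---|---|
| $\theta<1-a$ | attained by $\widehat T$ | attained by $\widehat T$ |
| $1-a<\theta<a$ | not attainable | attained by $\widehat T$ |
| $\theta>\max(a,1-a)$ | not attainable | not attainable |

## 7. DISCUSSION

An empirical alternative can be optimal without being consistent. In the middle phase of Table 1, $T^*$ cannot be learned uniformly over the class, yet one procedure recovers asymptotically all the power available to any invariant procedure. Benchmarks that know the truth up to a symmetry are familiar for permutations (Greenshtein and Ritov 2009; Orlitsky and Suresh 2015). For rotations, Theorems 1 and 3 locate the signal strength at which such a benchmark stops being attainable.

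The results describe what is statistically possible. We have no efficient way to evaluate $\hat g_t$, and the logarithmic factors were chosen to simplify the proofs, so the bounds are informative only for very large $m$. Independence across genes is used throughout. Sharpness is not claimed outside the range of $p$ in Section 6.

**Remark A: Known Variances**

If the $\sigma_i$ are known, take $u_i=z_i$ and $P_0=\mathcal N(0,\mathbf I_N)$. All proofs hold unchanged, with $z$ in place of $\sqrt N u$ in the last part of the Appendix. The theorems therefore also cover the multivariate normal means model of Chakraborty *et al.* (2026).

**Remark B: Competitors That Are Not Invariant**

Applying a random common rotation before any procedure $\varphi$ makes it invariant, with rates $\int\alpha_{OG}(\varphi)\,dO$ and $\int\pi_{OG}(\varphi)\,dO$. Theorem 1 therefore applies to every procedure based on the $u_i$, once its rates are averaged over orientations of $G$.

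**Remark C: The Smaller Study**

The envelope $F_t(\alpha)$ is bounded and non-decreasing in $t$. The restriction to $m^-$ hypotheses matters only where the envelope rises appreciably when the study grows by a fraction of about $3/\log m$. For given $G$, $N$ and $\alpha$, it can rise by $\varepsilon$ over at most $1/\varepsilon$ disjoint intervals of $t$. We do not know whether the restriction can be removed at such jumps.

**Remark D: Principal Components**

Signorovitch (2006) suggested restricting the empirical alternative to leading principal components. The proof of Lemma 1 supports a population version of this idea: beyond the first $r$ principal axes of $G$, the effects contribute negligible information per gene. The procedure averages over the unknown axes, and we make no claim about sample principal components.

## APPENDIX: PROOFS

Throughout, $m$ is large and $C$ denotes a universal constant that may change between appearances. We write $TV$ for total variation distance, $\|\cdot\|_1$ for the $L^1(P_0)$ norm, $\Phi$ for the standard normal distribution function, and

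$$\lambda_a(x)=\exp(a^tx-\|a\|^2/2).$$

We use convexity, the chain rule and data processing for $KL$, and Pinsker's inequality $TV^2\le KL/2$.

### Two preliminary lemmas

**Lemma 3** *Let $z=\eta+\xi$, where $\xi$ is standard normal and independent of $\eta$, and $E\|\eta\|^4\le\ell^3$. If $f\ge0$ and $Ef(\xi)\le1$, then $E\{\log_+f(z)\}^2\le C\ell^3$.*

*Proof.* We have $\log_+f\le\log_+(f/\lambda_\eta)+\log_+\lambda_\eta$. Since $E\{f(z)/\lambda_\eta(z)\}=Ef(\xi)\le1$, the first term exceeds $x>0$ with probability at most $e^{-x}$. Given $\eta$, the variable $\log\lambda_\eta(z)$ is $\mathcal N(\|\eta\|^2/2,\|\eta\|^2)$. ∎

For $r\le m/\Lambda^3$ and $K=\lceil m/(r\Lambda)\rceil$, let $P_\mu$ be the equal mixture of the $K+1$ normal laws on $\mathbb R^r$ with identity covariance and means $0,\mu_1,\dots,\mu_K$. Let $W_r=\int P_\mu^m\,d\Pi(\mu)$, where the $\mu_c$ are independent $\mathcal N(0,\mathbf I_r)$ under $\Pi$. The next lemma combines the soft-covering argument of Han and Verdú (1993) with a mixture bound of the kind used by Yang and Barron (1999).

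**Lemma 4** *Let $G'\in\mathcal P_m(L)$ be a distribution on $\mathbb R^r$, where $r\le m/\Lambda^3$ and*

$$L\le\sqrt{2\tau}-\sqrt{14\log\ell},\qquad\tau=\log\{m/(r\Lambda^2)\}.$$

*Then $P=G'*\mathcal N(0,\mathbf I_r)$ satisfies $KL(P^m\|W_r)\le Cm/\ell^2$.*

*Proof.* For any law $\nu$ of $\mu$, data processing gives

$$KL(P^m\|W_r)\le KL(\nu\|\Pi)+mE_\nu KL(P\|P_\mu). \tag{A.1}$$

Under $\nu$ let $\mu_c=a_c+\zeta_c/m$, with $a_c\sim G'$ and $\zeta_c\sim\mathcal N(0,\mathbf I_r)$ all independent. By convexity,

$$KL(\nu\|\Pi)\le K(\ell^{3/2}/2+r\ell)\le Cm\ell^{3/2}/\Lambda.$$

We next bound $TV(P,P_\mu)$. Densities are taken with respect to the standard normal law $\mathcal N$. Put $\lambda'_a=\lambda_aI\{\lambda_a\le e^\tau\}$, $\lambda=\int\lambda_a\,dG'$ and $\lambda'=\int\lambda'_a\,dG'$. For $0<\|a\|\le L$,

$$\int(\lambda_a-\lambda_a')\,d\mathcal N=\Phi\Big(\frac{\|a\|}2-\frac\tau{\|a\|}\Big)\le\Phi(\|a\|-\sqrt{2\tau})\le\ell^{-7}.$$

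With (1) this gives $\int(\lambda-\lambda')\,d\mathcal N\le2\ell^{-7}$. Since $\int\lambda_a'^2\,d\mathcal N\le e^\tau$, the Cauchy–Schwarz inequality gives

$$E\int\Big|\lambda'-\frac1K\sum_c\lambda'_{a_c}\Big|\,d\mathcal N\le(e^\tau/K)^{1/2}\le\ell^{-7}.$$

As $\lambda_a\ge\lambda'_a$, it follows that $E\int(\lambda-K^{-1}\sum_c\lambda_{a_c})_+\,d\mathcal N\le3\ell^{-7}$. Replacing $a_c$ by $\mu_c$ and adding the component at zero changes the mixture by at most $\sqrt r/m+1/(K+1)$ in expected total variation. Hence $E_\nu TV(P,P_\mu)\le C\ell^{-7}$.

Finally, let $y=dP_\mu/dP$, so that $1/y\le(K+1)\lambda$. For all $y>0$,

$$-\log y\le(1-y)_+\{1+\log_+(1/y)\}.$$

Also $E_P(1-y)_+^2\le TV(P,P_\mu)$. The Cauchy–Schwarz inequality and Lemma 3, with $f=\lambda$, give

$$KL(P\|P_\mu)\le C\ell^{3/2}\,TV(P,P_\mu)^{1/2}.$$

Its expectation under $\nu$ is at most $C\ell^{-2}$, and (A.1) completes the proof. ∎

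### Proof of Lemma 1

By data processing it suffices to compare the two laws of $z_1,\dots,z_m$. The last $N-p$ coordinates are independent noise under both and can be dropped.

The $r$ of Section 4 satisfies $r\le p$ and $r\le2r_0\le\max(2,4m\Lambda/p)$. Hence $m/r\ge M/(4\Lambda)$. Since $M\ge\sqrt m$, we have $r\le m/\Lambda^3$ and $\sqrt{2\tau}\ge\sqrt{2\log M}-o(1)$, uniformly in $p$. As $4>\sqrt{14}$, Lemma 4 applies with $L=L_m$.

Rotating $G$ does not change $Q_G$. We may therefore assume that $\int\eta\eta^t\,dG$ is diagonal, with entries $e_1\ge\dots\ge e_p$. Write $\eta=(\eta',\eta'')\in\mathbb R^r\times\mathbb R^{k}$ with $k=p-r$, and let $G'\in\mathcal P_m(L_m)$ be the law of $\eta'$. A Haar matrix can be written $O=O'\,\mathrm{diag}(\mathbf I_r,O'')$ with $O'$ and $O''$ independent Haar matrices. Under $Q_G$ we can thus write

$$z_j=O'(x_j,\ O''\eta''_j+\xi''_j),\qquad x_j=\eta'_j+\xi'_j.$$

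Under $\widehat Q$ we can write $z_j=O'(x_j,\xi_j'')$ with $(x_1,\dots,x_m)\sim W_r$. In both cases $O'$ is independent of the remaining variables.

Let $\mathbf B$ and $\boldsymbol\Xi$ have columns $\eta''_j$ and $\xi_j''$. Data processing, the chain rule and convexity give

$$KL(Q_G\|\widehat Q)\le KL(P^m\|W_r)+E\,D(\mathbf B), \tag{A.2}$$

where $P=G'*\mathcal N(0,\mathbf I_r)$ and $D(\mathbf B)$ is the divergence of the law of $O''\mathbf B+\boldsymbol\Xi$, for fixed $\mathbf B$, from that of $\boldsymbol\Xi$. Lemma 4 bounds the first term. The second is absent if $r=p$, so suppose $m\Lambda/p\le r\le p/2$.

The bound $KL\le\log(1+\chi^2)$ and a Gaussian integration give

$$D(\mathbf B)\le\log E\exp\mathrm{tr}(O''\mathbf B\mathbf B^t).$$

We use the standard comparison of Haar and Gaussian matrices (Marcus and Pisier 1981). A standard Gaussian $k\times k$ matrix has polar decomposition $\mathbf Z=O''\mathbf S$, with independent factors and $E\mathbf S=c_k\mathbf I$. We have $E\,\mathrm{tr}\,\mathbf S^2=k^2$ and $E\,\mathrm{tr}\,\mathbf S^4=k^2(2k+1)$. Hölder's inequality then gives $(E\,\mathrm{tr}\,\mathbf S)^2\ge k^3/3$, so $c_k^2\ge k/3$. Since $O''=E(\mathbf Z\mid O'')/c_k$, Jensen's inequality yields

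$$D(\mathbf B)\le\log E\exp\{\mathrm{tr}(\mathbf Z\mathbf B\mathbf B^t)/c_k\}\le\frac{3}{2k}\|\mathbf B\mathbf B^t\|_F^2.$$

Because $\sum_{j>r}e_j^2\le(\sum_je_j)^2/r\le\ell^3/r$,

$$E\|\mathbf B\mathbf B^t\|_F^2=\sum_{i,j}E(\eta_i''^t\eta_j'')^2\le m\ell^3+m^2\ell^3/r\le2m^2\ell^3/r.$$

Therefore $E\,D(\mathbf B)\le6m^2\ell^3/(pr)\le6m\ell^3/\Lambda$, and the lemma follows from (A.2). ∎

### Proof of Lemma 2

The idea is that most training sets can be turned into good ones by altering a few genes, and a good alteration can be recognized from $b$ further genes. It is related to the blowing-up lemma (Marton 1986) and to the smoothing method of Liu *et al.* (2020). The search described below is used only in the proof.

Fix $\kappa$ and let $\varepsilon=m^{-1/5}$. For $\mathbf u=(u_1,\dots,u_s)$ let $A(\mathbf u)=\{\bar g_s>\kappa\}$, and define

$$v_O(A)=\int_A(g_{OG}-\kappa)\,dP_0.$$

Markov's inequality gives $\kappa P_0\{A(\mathbf u)\}\le1$, so $|v_O\{A(\mathbf u)\}|\le1$. Under $Q_G$ this variable has mean $\Psi_s(\kappa)\in[0,1]$. By equivariance of (3), its conditional law given $O$ does not depend on $O$. Condition on $O$ and put

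$$\mathcal E=\{\mathbf u:v_O\{A(\mathbf u)\}\ge\Psi_s(\kappa)-\varepsilon\}.$$

From $\Psi_s\le Pr(\mathcal E)+\{1-Pr(\mathcal E)\}(\Psi_s-\varepsilon)$ we get $Pr(\mathcal E)\ge\varepsilon/2$.

*Altering the training set.* Let $\mathsf K(\mathbf u,\cdot)$ be the kernel that replaces each $u_j$, independently with probability $1/s$, by a new draw from $P_0$. It does not depend on $O$. Let $Z(\mathbf u)=\log\mathsf K(\mathbf u,\mathcal E)$. This is bounded, because $\mathsf K(\mathbf u,\mathcal E)\ge s^{-s}P_0^s(\mathcal E)>0$.

As a function of $u_j$, the quantity $\mathsf K(\mathbf u,\mathcal E)$ has the form $(1-s^{-1})h(u_j)+s^{-1}\int h\,dP_0$ with $h\ge0$. Hence $Z_j=\log(s^{-1}\int h\,dP_0)$ does not depend on $u_j$, and

$$Z-Z_j\ge0,\qquad\int e^{Z-Z_j}\,dP_0(u_j)=s.$$

Apply Lemma 3 to $f=e^{Z-Z_j}/s$, conditionally on the other genes. This gives $E(Z-Z_j)^2\le C\ell^3$. The Efron–Stein inequality, $\mathrm{Var}\,Z\le\sum_jE(Z-Z_j)^2$ (Boucheron *et al.* 2013, Theorem 3.1), shows that $\mathrm{Var}\,Z\le S^2$, where $S^2=Cm\ell^3$.

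On $\mathcal E$ we have $Z\ge s\log(1-1/s)\ge-2$. Since $Pr(\mathcal E)\ge\varepsilon/2$, Chebyshev's inequality forces $EZ\ge-2-S\sqrt{2/\varepsilon}$. A second application gives

$$Pr\{Z\ge-2-3S/\sqrt\varepsilon\}\ge1-\varepsilon.$$

Draw $n_*=\lceil\varepsilon^{-1}\exp(2+3S/\sqrt\varepsilon)\rceil$ independent training sets from $\mathsf K(\mathbf u,\cdot)$, and apply $A(\cdot)$ to each. With probability at least $1-2\varepsilon$, one of these candidate regions has $v_O\ge\Psi_s(\kappa)-\varepsilon$.

*Selecting a candidate.* Let $\widehat A$ be the candidate that maximizes

$$\hat v(A)=b^{-1}\sum_{j=s+1}^{s+b}I(u_j\in A)-\kappa P_0(A).$$

By Hoeffding's lemma and the sub-Gaussian maximal inequality, the expected maximum of $|\hat v-v_O|$ over the candidates is at most $\{\log(2n_*)/(2b)\}^{1/2}$. Therefore

$$E\{\Psi_s(\kappa)-v_O(\widehat A)\}_+\le5\varepsilon+2\{\log(2n_*)/(2b)\}^{1/2}\le Cm^{-1/5}\ell^{5/4}.$$

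The region $\widehat A$ is a function of $u_1,\dots,u_t$ and of auxiliary randomness that is independent of $O$ and the data. Given these, $v_O(\widehat A)$ has conditional mean $\int_{\widehat A}(\bar g_t-\kappa)\,dP_0\le\psi_t(\kappa)$. Jensen's inequality gives

$$E\{\Psi_s(\kappa)-\psi_t(\kappa)\}_+\le Cm^{-1/5}\ell^{5/4}. \tag{A.3}$$

*Uniformity in $\kappa$.* Both $\psi_t$ and $\Psi_s$ are non-increasing, and $\Psi_s$ decreases continuously from one to zero. Put $j_*=\lceil m^{1/10}\rceil$ and $\kappa_j=\max\{\kappa:\Psi_s(\kappa)\ge j/j_*\}$ for $1\le j\le j_*$. Then

$$\sup_\kappa\{\Psi_s(\kappa)-\psi_t(\kappa)\}_+\le\frac1{j_*}+\sum_{j=1}^{j_*}\{\Psi_s(\kappa_j)-\psi_t(\kappa_j)\}_+.$$

By (A.3) the expectation is at most $Cm^{-1/10}\ell^{5/4}\le Cm^{-1/11}$. ∎

### Proof of Proposition 2

By equivariance we may work under $Q_G$, with $\rho_\alpha=\int\hat\phi_\alpha\,g_{OG}\,dP_0$. Given $t$ and the training data, its conditional mean is $\bar\rho_\alpha=\int\hat\phi_\alpha\,\bar g_t\,dP_0$.

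The chain rule gives $\sum_{t<m}E\,KL(\bar g_t\|\hat g_t)=KL(Q_G\|\widehat Q)$. The set $\mathcal W$ has $b\ge m/\ell$ elements. Hence Lemma 1 and Pinsker's inequality give, for $t$ uniform on $\mathcal W$,

$$E\|\bar g_t-\hat g_t\|_1\le C\ell^{-1/2}.$$

Apply (5) to $\hat g_t$, and replace $\hat g_t$ by $\bar g_t$ on both sides. This yields

$$\bar\rho_\alpha\ge F_s(\alpha)-\sup_\kappa\{\Psi_s(\kappa)-\psi_t(\kappa)\}_+-2\|\bar g_t-\hat g_t\|_1.$$

Every $t\in\mathcal W$ is at least $s+b$. Lemma 2 therefore gives $E\{F_s(\alpha)-\bar\rho_\alpha\}_+\le C\ell^{-1/2}$.

To compare $\rho_\alpha$ with $\bar\rho_\alpha$ we use a telescoping argument of the kind in Montanari (2008). Consider the conditional mutual information

$$\mathcal I_t=\mathcal I(O;u_{t+1}\mid u_1,\dots,u_t)=E\,KL(g_{OG}\|\bar g_t).$$

The observations are independent and identically distributed given $O$, so

$$\mathcal I_t-\mathcal I_{t+1}=\mathcal I(u_{t+1};u_{t+2}\mid u_1,\dots,u_t)\ge0,\qquad \mathcal I_0\le\tfrac12E\|\eta\|^2\le\ell^{3/2}. \tag{A.4}$$

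The conditional variance of $\rho_\alpha$ equals the conditional covariance of $\hat\phi_\alpha(u_{t+1})$ and $\hat\phi_\alpha(u_{t+2})$. This is at most the total variation distance between the conditional law of $(u_{t+1},u_{t+2})$ and the product of its marginals. By Pinsker's inequality its expectation is at most $(\mathcal I_t-\mathcal I_{t+1})^{1/2}$. Averaging over $\mathcal W$ gives

$$E|\rho_\alpha-\bar\rho_\alpha|\le(\ell^{3/2}/b)^{1/4}\le C\ell^{-1/2}.\qquad∎$$

### Proof of Theorem 2

(a) Condition on the folds, the choice of training sets and the data outside fold $j$. The $n_j$ null p-values in that fold are then independent and uniform. The number $V_j(\alpha)$ of them that are at most $\alpha$ satisfies

$$Pr\{\sup_\alpha|V_j(\alpha)-n_j\alpha|>x\}\le2e^{-2x^2/n_j}$$

(Massart 1990). Take $x=\{n_j\log(2Jm)/2\}^{1/2}$, apply a union bound, and use $\sum_j\sqrt{n_j}\le\sqrt{Jm}$. With probability at least $1-1/m$, we have $\sum_jV_j(\alpha)\le m\alpha+\Delta$ for every $\alpha$. On this event the false discovery proportion of (7) is at most $q-1/m$. Hence the FDR is at most $q$.

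(b) Let $\alpha=\alpha_G(\varphi)$ and $F=(1-w)\alpha+w\pi_G(\varphi)$. The marginal FDR condition says that $\alpha\le q'F$. By enlarging $C'$ we may assume that $m$ is large in terms of $q$, $q'$ and $w_0$, and that $\pi_G(\varphi)\ge\ell^{-1/4}$. Then $F\ge w_0\ell^{-1/4}$.

Given its training data, each fold contributes to $R(\alpha)$ a binomial count with success probability $\rho_\alpha$. Propositions 1 and 2 give

$$E\{F-R(\alpha)/m\}_+\le C\ell^{-1/2}+\sqrt{J/m}\le C\ell^{-1/2}.$$

If $\alpha$ violates the inequality in (7), then

$$F-\frac{R(\alpha)}m>F-\frac{q'F+\Delta/m}{q-1/m}\ge\frac{q-q'}{2q}F,$$

because $\Delta/m=O(\ell/\sqrt m)$. By Markov's inequality this has probability at most $C'\ell^{-1/4}$. Otherwise $\hat\alpha\ge\alpha$. The average power is therefore at least $\pi_G(\widehat T;\alpha)-C'\ell^{-1/4}/w$, and Theorem 1 finishes the proof. ∎

### Proofs of Theorems 3 and 4

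*An invariant competitor.* In a study of $t+1=\lfloor m/2\rfloor$ genes, let $\bar T_i=T[\bar g_t](u_i)$, with $\bar g_t$ computed from the other genes. These p-values depend on $G$, and they are exact and invariant.

Let $\bar\phi_\alpha$ and $\phi^*_\alpha$ be the size-$\alpha$ Neyman–Pearson tests for $\bar g_t$ and $g_{OG}$. Under $Q_G$,

$$E\int\bar\phi_\alpha\,g_{OG}\,dP_0=E\int\bar\phi_\alpha\,\bar g_t\,dP_0\ge E\int\phi^*_\alpha\,g_{OG}\,dP_0-E\|g_{OG}-\bar g_t\|_1.$$

By (A.4), $\mathcal I_t$ is non-increasing, so $(t+1)\mathcal I_t\le\mathcal I(O;z_1,\dots,z_m)$. Pinsker's inequality gives

$$\pi_G(\bar T;\alpha)\ge\pi_G^*(\alpha)-\frac Cw\Big\{\frac{\mathcal I(O;z_1,\dots,z_m)}m\Big\}^{1/2}. \tag{A.5}$$

Write $P_{OG}=OG*\mathcal N(0,\mathbf I_p)$. For any law $W$, the mutual information in (A.5) is at most $\sup_OKL(P_{OG}^m\|W)$.

*Proof of Theorem 4(a).* Since $p\le m^{1-\gamma}$, Lemma 4 applies for large $m$ with $r=p$ and $G'=OG$, for every $O$. The mutual information is therefore at most $Cm/\ell^2$. Since $M\ge m/p$, we also have $G\in\mathcal P_m(L_m)$. Apply Theorem 1 to the competitor that rejects when $\bar T_i\le\alpha$, and use (A.5).

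*Hard distributions.* We now reuse the symbols $r$ and $K$. Let $m^{\gamma/2}\le r\le p$, $K=\lceil m\Lambda/r\rceil$ and $x=\sqrt{2\log K}+1$, and suppose $L-x\to\infty$. As $K\le m$, we may decrease $L$ so that also $L\le2\sqrt\ell$.

Draw $\mu_1,\dots,\mu_K$ independently from $\mathcal N(0,\omega\mathbf I_r)$, with $\omega=(L-1)^2/r$, and place them in the first $r$ coordinates. Let

$$G_\mu=(1-w)\delta_0+\frac wK\sum_c\delta_{\mu_c}.$$

Call $\mu$ *regular* if every $\|\mu_c\|$ lies in $[L-2,L]$. Regular $\mu$ have $G_\mu\in\mathcal P_m(L)$ for large $m$. The bound $Pr(|\chi_r^2/r-1|>\delta)\le2e^{-r\delta^2/8}$, for $0<\delta<1$, shows that $\mu$ is regular with probability at least $1-2Ke^{-r/(8L^2)}\to1$.

We claim that $\pi^*_{G_\mu}(\alpha)\to1$ for fixed $\alpha>0$, uniformly over regular $\mu$. Reject when

$$\max_c\sqrt N\,\mu_c^tu/\|\mu_c\|>x.$$

Under $P_0$, each one-dimensional projection of $\sqrt Nu$ is symmetric, with even moments no larger than those of a standard normal. The size is therefore at most $Ke^{-x^2/2}\to0$. When $\eta=\mu_c$, we have $\|z\|/\sqrt N=1+O_P(L/\sqrt N)$, and $L^2/\sqrt N\to0$. The $c$th term is then $L+O_P(1)$, which proves the claim.

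Next fix a gene $i$. With $\mu$ random, compare the laws of $z_1,\dots,z_m$ given $\eta_i\ne0$ and given $\eta_i=0$. In both cases give gene $i$ a uniform cluster label $c$, unused in the second case, and reveal $c$ and the null or cluster labels of all other genes. The labels and the other genes' data have the same law in both cases.

Suppose $n_c$ other genes lie in cluster $c$. The conditional law of $\mu_c$ is $\mathcal N(\hat\mu,\omega'\mathbf I_r)$, where

$$\omega'=\frac\omega{1+n_c\omega},\qquad E(\|\hat\mu\|^2\mid n_c)=r(\omega-\omega')\le rn_c\omega^2.$$

The first $r$ coordinates of $z_i$ are $\mathcal N\{\hat\mu,(1+\omega')\mathbf I_r\}$ in one case and $\mathcal N(0,\mathbf I_r)$ in the other. The divergence between these laws is at most $\|\hat\mu\|^2/2+r\omega^2/4$. Since $En_c\le m/K$, its expectation is at most

$$\Big(\frac mK+1\Big)\frac{L^4}{2r}\le8\ell^2\Big(\frac1\Lambda+\frac1r\Big)\to0.$$

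By Pinsker's inequality, $E_\mu\{\pi_{G_\mu}(\varphi^{(m)})-\alpha_{G_\mu}(\varphi^{(m)})\}\le o(1)$. The difference is at least $-1$, and $\mu$ is regular with probability tending to one. Hence some regular choices of $\mu$ give distributions $G_m$ that satisfy (8).

*Proof of Theorem 4(b).* Take $r=p$. Then $x=\sqrt{2\log(m/p)}+O(1)$, and the construction applies.

*Proof of Theorem 3.* Take $r=\lfloor\min\{p,m/(p\Lambda)\}\rfloor$. Then $K\le C\Lambda^2M$, so $x\le\sqrt{2\log M}+O(1)$. The construction gives (8) and $\pi^*_{G_m}(\alpha)\to1$.

The law $OG_m$ depends only on the first $r$ columns of $O$. By a volume argument, the $p\times r$ matrices with orthonormal columns have a $1/m$-net in operator norm with at most $(3m)^{pr}$ elements. Let $W$ be the uniform mixture of the corresponding $m$-fold product laws. Moving to the nearest net point shifts each center by at most $L/m$, so

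$$\sup_OKL(P_{OG_m}^m\|W)\le pr\log(3m)+\frac{L^2}{2m}\le\frac{m\log(3m)}\Lambda+1=o(m).$$

By (A.5), $\pi_{G_m}(\bar T;\alpha)\to1$ for every fixed $\alpha>0$. ∎
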